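# Invariant Lipschitz Bandits: The Exact Gain from Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that knows a symmetry of the reward function has fewer distinct arms to explore. For Lipschitz rewards, the resulting gain has been known only up to constant or logarithmic factors, which can hide the whole effect of the group. In this paper, we determine the gain exactly. If a compact group acts isometrically on a convex body of arms, with a quotient of dimension $q$ and volume $V$, the minimax regret is $(\kappa_q+o(1))V^{1/(q+2)}n^{(q+1)/(q+2)}$, where $\kappa_q$ depends only on $q$. For finite groups in dimension $d$, this holds uniformly as $n/|\mathcal G|^{d+1}\to\infty$, and the exponent $d+1$ is optimal. We also determine $\kappa_q$ up to a factor $1+O(1/q)$. The proof rests on an algorithm, `ShuffleMesh`, which hides pieces of the real problem inside a much larger simulated one.

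***Keywords:*** Bandit Theory, Symmetry, Exact Asymptotics.

## 1 Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly selects an arm and receives a noisy reward. Its regret is the expected reward it loses relative to the best arm. With a continuum of arms, small regret requires some structure, and a standard assumption is that the mean reward is Lipschitz [7, 11, 12].

Many problems also have symmetry. Relabelling identical machines does not change the value of a schedule, and rotating both factors of a matrix factorization does not change their product. Tran and Tran-Thanh [19] modelled this by the invariant Lipschitz bandit (ILB), in which a known finite group $\mathcal G$ of isometries preserves the mean reward. In dimension $d$, they proved the regret bound
$$
O\Big(\big(\log n/|\mathcal G|\big)^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}\Big)\qquad\text{for } n=\Omega(|\mathcal G|^{2d+2}),
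$$
together with a lower bound of the same order without the logarithm.

The logarithm can be removed by standard tools, but the constants are a more serious obstacle. An unspecified factor $c$ in the regret has the same effect as changing $|\mathcal G|$ by a factor $c^{d+2}$. For the $2^d$ sign changes of the coordinates, the predicted gain is less than $2$, so such bounds do not show that the minimax regret decreases at all. We therefore ask whether the minimax regret has an exact leading term, and how that term depends on the group.

### 1.1 Our Contributions

1. We prove that the minimax regret for a finite group is
$$
(\kappa_d+o(1))\big(\mathrm{Vol}(\mathcal X)/|\mathcal G|\big)^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}},
$$
where $\kappa_d$ depends neither on the group nor on the set of arms $\mathcal X$ (Theorem 9).
2. We show that this holds uniformly over groups as $n/|\mathcal G|^{d+1}\to\infty$, and that the exponent $d+1$ cannot be lowered when $d\ge2$ (Example 15).
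3. We extend the formula to every compact group, with the dimension and volume of the quotient in place of $d$ and $\mathrm{Vol}(\mathcal X)/|\mathcal G|$.
4. We prove that $\kappa_q^{q+2}$ is within absolute constant factors of $q/\omega_q$, where $\omega_q$ is the volume of the unit ball of $\mathbb R^q$ (Theorem 10).

The main contribution is the existence and universality of the limit. To our knowledge, it is new even for the trivial group on an interval. We characterize $\kappa_q$ as a limit of values of games and do not obtain a closed form.

### 1.2 Related Works

The exponent $(d+1)/(d+2)$ is classical [7, 11, 12]. Running MOSS [3] on a grid attains it without logarithms. On the interval, Hadiji [10] records lower and upper constants $0.001$ and $28$. Potfer and Perchet [16] study instance-dependent bounds. Ozaki and Liu [15] determine the *noiseless* minimax regret up to absolute constants, and compare the known bounds for the noisy case, which match only in order.

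Beyond [19], symmetry has been studied in kernel bandits [5, 8] and, with a hidden group, in linear bandits [18]. Tahmasebi and Jegelka [17] showed that the dimension and volume of the quotient govern the rates of invariant kernel regression. Exact constants for Lipschitz classes are known in estimation [13], where the design is fixed in advance.

Our analysis borrows several ideas. Dirichlet domains were used for ILB in [19]. Hiding a few samples among many similar ones is the principle of privacy amplification by shuffling [4, 9]. Converting observations between noise levels follows the comparison of experiments [14]. We also use binarization of rewards [1], recommendation of a randomly chosen past arm [6, 10], and subsampling of arms [20].

### 1.3 Outline

Section 2 describes the quotient and the problem. Section 3 introduces an auxiliary game and the algorithm. Section 4 gives the matching lower bound and the main theorem, and Section 5 concludes. The remaining proofs and the examples are in the appendix.

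## 2 Preliminary and Problem Setup

### 2.1 Preliminary

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\mathrm{TV}$ for total variation distance.

**Proposition 1** ([3]). *With $k$ arms and rewards in $[0,1]$, MOSS has regret at most $49\sqrt{kt}$ over $t$ rounds.*

**Euclidean isometries.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\mathcal G$ be a compact group of isometries preserving it. We put the centroid of $\mathcal X$ at the origin, so that $\mathcal G\le O(d)$. Let $\mathfrak g$ be the Lie algebra of $\mathcal G$, and let $\mathcal D(x,y)=\min_{g\in\mathcal G}|x-gy|$.

By the principal orbit theorem [2, Chapter 3], there is an open dense set of points $x$ whose orbit has maximal dimension and whose stabilizer fixes $(\mathfrak gx)^\perp$ pointwise. Fix such a point $x^o\ne0$ in the interior of $\mathcal X$. Let $\mathcal G_o$ be its stabilizer, $E=(\mathfrak gx^o)^\perp$, and $q=\dim E$. Since $x^o\in E$, we have $q\ge1$.

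**Definition 2** (Dirichlet domain). $\mathbf D=\{y\in\mathcal X:\langle y,x^o\rangle\ge\langle y,gx^o\rangle\text{ for all }g\in\mathcal G\}$.

**Proposition 3.** *The set $\mathbf D$ is a convex body in $E$ and meets every orbit in $\mathcal X$. For each $y$ in its interior relative to $E$:*

*(i) $y$ is the only point of its orbit in $\mathbf D$, and its stabilizer is $\mathcal G_o$;*

*(ii) $|h|_y:=\mathrm{dist}(h,\mathfrak gy)$ is a Euclidean norm on $E$, continuous in $y$;*

*(iii) $\mathcal D(y_1,y_2)=(1+o(1))|y_1-y_2|_y$ as $y_1,y_2\to y$ in $E$.*

Let $J(y)\in(0,1]$ be the volume element of $|\cdot|_y$. The *volume of the quotient* is $V=\int_{\mathbf D}J(y)\,dy$. For a finite group, $q=d$ and $V=\mathrm{Vol}(\mathcal X)/|\mathcal G|$.

### 2.2 Problem formulation

The agent knows $\mathcal X$, $\mathcal G$ and the horizon $n$. In round $t$ it chooses $X_t\in\mathcal X$, possibly at random. It receives a reward $Y_t\in[0,1]$, drawn independently from a distribution attached to $X_t$ with mean $f(X_t)$.

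**Assumption 1** (Lipschitz continuity). $|f(x)-f(y)|\le|x-y|$ for all $x,y\in\mathcal X$.

**Assumption 2** (Invariance). $f(gx)=f(x)$ for all $g\in\mathcal G$ and $x\in\mathcal X$.

Together they say that $f$ is 1-Lipschitz for $\mathcal D$. With $f^*=\max f$, the regret is $\mathbf R_n=\mathbb E\sum_{t\le n}(f^*-f(X_t))$. The minimax regret $\mathbf R_n^*$ is the infimum over strategies of the supremum of $\mathbf R_n$ over instances. The natural scale is
$$\delta_n=(V/n)^{1/(q+2)}.$$

**Definition 4.** A sequence of problems $(\mathcal G,n)$ on a fixed $\mathcal X$ is *admissible* if either $\mathcal G$ is fixed and $n\to\infty$, or the groups are finite and $n/|\mathcal G|^{d+1}\to\infty$.

In the second case, $|\mathcal G|\delta_n\to0$. In both cases,
$$
\delta_n\to0,\qquad \Omega(1/\delta_n)\le n\delta_n^2=V\delta_n^{-q}\le O(\delta_n^{-q}).\tag{1}
$$
For $d=1$, this uses $|\mathcal G|\le2$.

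### 2.3 A warm-up: the order of the regret

Lemma 5 below gives a $\delta_n$-covering of $(\mathcal X,\mathcal D)$ with $O(n\delta_n^2)$ points. MOSS on this covering has regret $O(n\delta_n)$. This argument is standard.

**Difficulties of exact asymptotics.** To prove that $\mathbf R_n^*/(n\delta_n)$ converges, we must compare different horizons and spaces without losing a constant factor. A small problem cannot simply be placed inside a large one, since a strategy for the large problem might spend most of its time there. We instead cut the small problem into blocks and scatter them among synthetic blocks that look the same. The real blocks then receive only their proportional share of the exploration.

## 3 `ShuffleMesh` algorithm and regret analysis

### 3.1 Block structure induced by the group action

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and let $0<s=O(\delta_n)$. Eventually along an admissible sequence, the following hold.*

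*(i) There are at most $(1+\varepsilon)Vs^{-q}$ maps $\psi_j:\mathbb R^q\to\mathcal X$, each 1-Lipschitz for $\mathcal D$, such that $\bigcup_j\psi_j([0,s]^q)$ meets every orbit in $\mathcal X$.*

*(ii) There are at least $(1-\varepsilon)Vs^{-q}$ disjoint sets $C_j\subset\mathcal X$ and maps $\chi_j:C_j\to[0,s]^q$ with the following property. If the functions $h_j$ are 1-Lipschitz on $[0,s]^q$ and vanish on its boundary, then the function equal to $h_j\circ\chi_j$ on each $C_j$, and to $0$ elsewhere, is invariant and 1-Lipschitz.*

We next define a game on blocks that does not involve $\mathcal X$ or $\mathcal G$. Fix an integer $H$, large in terms of $q$, and set
$$
\ell=H^3,\qquad I=[-2H^2,\ell+2H^2]^q,\qquad A=I\cap H^{-2}\mathbb Z^q,
$$
$$
B=H^4|A|,\qquad v=B/(4\ell^q)\ge1,\qquad M=B^3.
$$
A *type* is the restriction to $A$ of a $(1+7/H)$-Lipschitz function on $\mathbb R^q$ that vanishes outside $I$. The set $\Theta$ of types is compact, and each type has $\max\theta\ge0$ and $\|\theta\|\le\ell$. Cone functions show that every number in $[0,2H]$ is the maximum of some type.

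For a large integer $\beta$ and $|t|\le\ell$, let $p_t$ be the law of
$$
\sqrt{4v\beta}\,\Big(\frac{S}{\beta}-\frac12\Big),\qquad S\sim\mathrm{Bin}\Big(\beta,\ \frac12+\frac t{\sqrt{4v\beta}}\Big).\tag{2}
$$
It has mean $t$ and variance at most $v$.

**Definition 6** (Block game). The player knows $N$, $\beta$ and a finitely supported distribution $\nu$ on $\Theta$. An unknown finite list $\xi$ of types is *planted* in distinct, uniformly random blocks among $N$ blocks. The other blocks receive independent types from $\nu$. A block of type $\theta$ holds a table with $M$ independent entries of law $p_{\theta(a)}$ in each row $a\in A$.

The player adaptively reads $T\le NB$ new entries. After $M$ reads in a block, that block is *closed* to further reads, and its type is *announced* if it was planted.

Let $m$ be the largest coordinate of any type in the support of $\nu$. Let $u^\circ$ be the maximum of $m$ and all coordinates of planted types. Let $U$ be the maximum of $m$ and all coordinates of announced types. Writing $Z$ for the value of a read entry, define
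$$
\mathrm{Loss}=\frac1{NB}\sum_{\text{reads}}(u^\circ-Z)+\Big(1-\frac T{NB}\Big)(u^\circ-U).
$$
The *value* of the game is
$$
w_H=\sup_{\nu,\,k}\ \liminf_{\min(N,\beta)\to\infty}\ \inf_\pi\ \sup_{|\xi|\le k}\ \mathbb E\,\mathrm{Loss},
$$
where $\pi$ ranges over randomized strategies.

Thus the player explores for a while and spends the remaining budget at the best level it has confirmed. The value depends only on $q$ and $H$, and $0\le w_H\le\ell$.

**Conventions.** The letter $C$ denotes constants depending only on $q$, and $\mathrm{poly}$ denotes quantities at most $H^C$. In the proofs, $O(\cdot)$ and $o(\cdot)$ refer to an admissible sequence with $H$ fixed, uniformly over instances.

### 3.2 `ShuffleMesh`: hiding the real blocks among synthetic ones

Set
$$
\delta=(1+\tfrac1H)\delta_n,\quad b=\Big\lceil\frac{1+1/H}{4v\delta^2}\Big\rceil,\quad K=\Big\lceil\frac n{Bb}\Big\rceil,\quad L=\lceil\log(1/\delta)\rceil .
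$$
Then
$$
n\le KBb\sim n,\qquad K\ell^q\sim\frac{n\delta^2}{1+1/H}=(1+\tfrac1H)^{q+1}V\delta^{-q}.\tag{3}
$$
Hence Lemma 5(i), with $s=\ell\delta$ and $\varepsilon=1/H$, supplies maps $\psi_1,\dots,\psi_K$, repeated if necessary. These are the *real blocks*.

We replace each reward $Y$ by a Bernoulli($Y$) draw. To *estimate an arm to accuracy $\alpha$* means to average $\lceil L^2/(\alpha\delta)^2\rceil$ pulls. The estimate is *accurate* if its error is at most $\alpha\delta$. By Hoeffding's inequality, this fails with probability at most $2e^{-2L^2}$, which is eventually smaller than any power of $\delta$.

The algorithm runs the following stages until the horizon is reached.

**Stage 1 (baseline).** Take an $(H\delta/4)$-covering of $(\mathcal X,\mathcal D)$ with $k_0\le CK(\ell/H)^q$ points. Run MOSS on it $H$ times independently, for $\lceil196^2k_0/(H\delta)^2\rceil$ rounds each. From each run, keep the arm played in a uniformly random round, and estimate it to accuracy $1/L$. Let $x_0$ be the kept arm with the largest estimate $\hat f$, and put $c=(\hat f-\delta/L)_+$. For the analysis, write
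$$u^*=(f^*-c)/\delta,\qquad u_j(y)=\big(f(\psi_j(\delta y))-c\big)/\delta .$$

**Stage 2 (screening).** Let $\mathcal Z\subset[0,\ell]^q$ be an $H$-covering of this cube with at most $C(\ell/H)^q$ points. For each $j$ and $z\in\mathcal Z$, pull $\psi_j(\delta z)$ up to $t_0=\lceil1/(H\delta^2)\rceil$ times. Reject $z$ as soon as the sum of $Y-c$ over these pulls falls below $-3/\delta$. Let $S_j$ be the set of surviving points, and put
$$
\lambda_j(y)=\min\big\{1,\ \big(1+1/H-\mathrm{dist}(y,S_j)/H^2\big)_+\big\},
$$
with $\lambda_j=0$ if $S_j$ is empty.

For $a\in A$, define the *mixed arm* $(j,a)$ as follows. With probability $\lambda_j(a)$, pull $\psi_j(\delta a)$ and record its reward. Otherwise, pull $x_0$ and record an independent Bernoulli($c$) draw. The record has mean $c+\delta\theta_j(a)$, where $\theta_j=(\lambda_ju_j)|_A$.

To *measure block $j$ to accuracy $\alpha$*, estimate all its mixed arms, obtaining an estimate $e_j$ of $\theta_j$. Return a type $\hat\theta_j$ nearest to $e_j$ in $\|\cdot\|$ among those with $|\max\hat\theta_j-\max e_j|\le\alpha$, or zero if there is none.

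**Stage 3 (pilot).** Draw $\lceil K/L^5\rceil$ blocks uniformly with replacement, and measure them to accuracy $1/L$. Let $\nu$ be the empirical distribution of the returned types, and define $m$ as in the game.

**Stage 4 (simulation).** Choose $N$, $\beta$ and a strategy $\pi$ whose expected loss is at most $w_H+1/H$ for this $\nu$ and all $|\xi|\le L^6$. By the definition of $w_H$, both $N$ and $\beta$ can be taken arbitrarily large. Appendix B specifies how large.

Put the real blocks at distinct, uniformly random positions among $N$. Fill the other positions with synthetic tables generated from $\nu$, and run $\pi$ with the following two rules.

- *Read.* When $\pi$ reads row $a$ of real block $j$, pull $(j,a)$ $b$ times, and let $\bar Y$ be the average record. Add to $(\bar Y-c)/\delta$ a centred Gaussian of variance $v'=v-c(1-c)/(b\delta^2)$. If the result is outside $[-L,L]$, replace it by a uniform point of $[-1,1]$. Give $\pi$ the nearest possible value of (2).
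- *Close.* When $\pi$ closes real block $j$, test it in rounds $s=1,\dots,L$. In round $s$, estimate $\theta_j$ from $\lceil sH^3/\delta^2\rceil$ fresh pulls of each mixed arm. Stop the test unless some estimated coordinate exceeds $m+2/H$. If all rounds pass, measure the block to accuracy $L^{-7}$, and announce $\hat\theta_j$ if $\|\hat\theta_j-e_j\|\le L^{-7}$.

**Stage 5 (commitment).** Take a pilot or announced measurement with $\max\hat\theta_j=U$. Play the mixed arm maximizing $e_j$ in all remaining rounds.

**Guard.** If the sum of $c-Y_t$ over the actual rewards received after Stage 1 ever exceeds $H^2n\delta$, play $x_0$ from then on.

**Theorem 7.** *Along any admissible sequence, the worst-case regret of `ShuffleMesh` satisfies*
$$\limsup\frac{\mathbf R_n}{n\delta_n}\le\Big(1+\frac CH\Big)w_H+\frac CH .$$

The proof is in Appendix B. Screening turns almost every $\theta_j$ into a type. After the pilot, only a few blocks exceed $m$ appreciably, and these play the role of the planted blocks. The other real blocks disappear among the synthetic ones. Hence the guarantee of $\pi$ applies, and the real blocks bear a fraction $K/N$ of its exploration cost.

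## 4 Regret Lower Bound and the Exact Minimax Regret

The same game bounds the regret from below.

**Theorem 8.** *Along any admissible sequence,*
$$w_H\le\Big(1+\frac CH\Big)\liminf\frac{\mathbf R_n^*}{n\delta_n}+\frac CH .$$

The proof, in Appendix C, interpolates the types and places them in the sets of Lemma 5(ii). A bandit strategy then becomes a strategy for the game. Combining the two bounds gives our main result.

**Theorem 9.** *For each $q\ge1$, the limit $\kappa_q=\lim_{H\to\infty}w_H$ exists and is finite and positive.*

*(i) For every convex body $\mathcal X$ and compact group $\mathcal G$ whose quotient has dimension $q$ and volume $V$,*
$$\mathbf R_n^*=(\kappa_q+o(1))\,V^{\frac1{q+2}}\,n^{\frac{q+1}{q+2}}\qquad(n\to\infty).$$

*(ii) For every convex body $\mathcal X\subset\mathbb R^d$ and $\varepsilon>0$, there is $a=a(\mathcal X,\varepsilon)$ such that, for every finite $\mathcal G$ and every $n\ge a|\mathcal G|^{d+1}$,*
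$$
1-\varepsilon\le\frac{\mathbf R_n^*}{\kappa_d\,(\mathrm{Vol}(\mathcal X)/|\mathcal G|)^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}}\le1+\varepsilon .
$$

*Proof.* Put $r=\mathbf R_n^*/(n\delta_n)$ along an admissible sequence. Theorem 7 for a single $H$ shows that $\limsup r<\infty$. Letting $H\to\infty$ in Theorems 7 and 8 gives
$$\limsup r\le\liminf_Hw_H\le\limsup_Hw_H\le\liminf r .$$
So $w_H$ converges, and $r\to\kappa_q$ along every admissible sequence. This proves (i). Counterexamples to (ii) with $a\to\infty$ would form an admissible sequence, so (ii) follows too. Positivity follows from the lower bound in the next theorem. ∎

**Theorem 10.** *There is an absolute constant $C_0$ such that, for every $q\ge1$,*
$$\frac{q+1}{2e}\le\omega_q\,\kappa_q^{\,q+2}\le C_0\,q .$$
*In particular, $\kappa_q=(1+O(1/q))(q/\omega_q)^{1/(q+2)}\sim\sqrt{q/(2\pi e)}$ as $q\to\infty$.*

The proof is in Appendix D. By Theorem 9, the horizon needed to reach average regret $\varepsilon$ is asymptotic to $\kappa_q^{q+2}V\varepsilon^{-(q+2)}$ as $\varepsilon\to0$. A finite group therefore divides this horizon asymptotically by exactly $|\mathcal G|$. Theorem 10 determines the coefficient up to absolute constants in every dimension.

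## 5 Conclusion

We have shown that the minimax regret of invariant Lipschitz bandits has an exact leading term. The set of arms and the group enter it only through the dimension and volume of the quotient. Fixed points, boundaries and curvature have no first-order effect.

Three questions remain open. We do not know the exact value of $\kappa_q$ for any $q$, and we give no rate of convergence. Also, `ShuffleMesh` calls a near-optimal strategy for a large game, and we do not know whether an efficient algorithm attains the same constant.

# Appendix

## A Properties of the Blocks Induced by the Group Action

### A.1 Proof of Proposition 3

The set $\mathbf D$ is compact and convex. It contains the points of each orbit that are nearest to $x^o$. For $y'\in\mathbf D$ and $\zeta\in\mathfrak g$, the function $s\mapsto\langle y',e^{s\zeta}x^o\rangle$ is maximal at $0$. Its first two derivatives give
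$$y'\in E,\qquad\langle\zeta y',\zeta x^o\rangle\ge0 .$$
By the tubular neighbourhood theorem for the orbit of $x^o$, the set $\mathbf D$ contains a neighbourhood of $x^o$ in $E$. Write an interior point as $y=(1-t)x^o+ty'$, with $y'\in\mathbf D$ and $0\le t<1$.

(i) If $g\notin\mathcal G_o$, then
$$\langle y,x^o-g^{-1}x^o\rangle\ge(1-t)\langle x^o,x^o-g^{-1}x^o\rangle>0.$$
Thus $\langle gy,gx^o\rangle>\langle gy,x^o\rangle$, and $gy\notin\mathbf D$. If $g\in\mathcal G_o$, then $gy=y$.

(ii) We have $\langle\zeta y,\zeta x^o\rangle\ge(1-t)|\zeta x^o|^2$. If $\zeta y\in E$, the left side vanishes. Then $\zeta$ lies in the Lie algebra of $\mathcal G_o$, so $\zeta y=0$. Hence $E\cap\mathfrak gy=\{0\}$. Continuity holds because $\dim\mathfrak gy$ is constant by (i).

(iii) Let $g$ minimize $|y_1-gy_2|$. Then $|gy_2-y_2|\le2|y_1-y_2|$, so $g$ approaches $\mathcal G_o$. Write $g=e^\zeta g_o$, where $g_o\in\mathcal G_o$ and $\zeta\to0$ in a fixed complement of the Lie algebra of $\mathcal G_o$. Then $gy_2=y_2+\zeta y+o(|\zeta|)$.

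The map $\zeta\mapsto\zeta y$ is injective on this complement, so $|\zeta|=O(|y_1-y_2|)$. Therefore $\mathcal D(y_1,y_2)\ge|y_1-y_2|_y-o(|y_1-y_2|)$. For the reverse inequality, choose $\zeta$ in the complement so that $\zeta y$ is the projection of $y_1-y_2$ onto $\mathfrak gy$. ∎

### A.2 Proof of Lemma 5

**First step: finite groups.** Let $r$ be the inradius of $\mathbf D$. Surface area is monotone on convex sets, so integration over the inner parallel bodies gives $V\le r\,\mathrm{Area}(\partial\mathcal X)$. Hence $s/r=O(|\mathcal G|\delta_n)\to0$.

Consider a grid of side $s$, and dilate $\mathbf D$ about its incentre by the factors $1\pm2s\sqrt d/r$. The cubes meeting $\mathbf D$ lie in the larger copy. The cubes contained in its interior cover the smaller copy. Both families therefore have $(1+o(1))Vs^{-d}$ members. For (i), translate $[0,s]^d$ to each cube of the first family and compose with the nearest-point projection onto $\mathbf D$. We use the second family for (ii).

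**Second step: a fixed compact group.** Fix $\eta>0$. Take a finite union of grid cubes in the interior of $\mathbf D$ that misses volume at most $\eta$. By Proposition 3 and compactness, we can subdivide it into cubes $\Omega_i$, with linear isomorphisms $\Lambda_i:E\to\mathbb R^q$, such that on $\Omega_i$
$$
(1-\eta)|\Lambda_i(y-z)|\le\mathcal D(y,z)\le(1+\eta)|\Lambda_i(y-z)|,\qquad\big||\det\Lambda_i|-J\big|\le\eta .
$$
For (i), cover $(1+\eta)\Lambda_i\Omega_i$ by grid cubes of side $s$. Project onto this convex set and map back to $\Omega_i$. Cover the missed part of $\mathbf D$ as in the first step. For (ii), take the grid cubes inside $(1-\eta)\Lambda_i\Omega_i$ and map them back. As $s\to0$, both counts multiplied by $s^q$ converge to numbers within $O(\eta)$ of $V$. Take $\eta$ small.

**Third step: gluing.** In both cases we have closed cells $P_j$ in the interior of $\mathbf D$, with disjoint interiors. We also have affine bijections $\chi_j:P_j\to[0,s]^q$ that are 1-Lipschitz for $\mathcal D$. Extend them invariantly, and put $C_j=\mathcal G\cdot\mathrm{int}P_j$. By Proposition 3(i), these sets are disjoint. They are open in $\mathcal X$, since the complement $\mathcal G\cdot(\mathbf D\setminus\mathrm{int}P_j)$ is compact.

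The glued function $\Phi$ is 1-Lipschitz on each $\mathcal GP_j$. Suppose $x\in C_j$ and $x'\notin C_j$, and let $z$ be the first point of the segment $[x,x']$ outside $C_j$. Then $z\in\mathcal G\partial P_j$, so $|\Phi(x)|\le|x-z|$. Since $z$ lies in no $C_i$, the same argument gives $|\Phi(x')|\le|x'-z|$. Adding these gives $|\Phi(x)-\Phi(x')|\le|x-x'|$. ∎

## B Regret Upper Bound of `ShuffleMesh` algorithm

Let $Q_t$ be the law of the entry produced by the *Read* rule when $\theta_j(a)=t$.

**Lemma 11** (Conversion). *For $\beta$ sufficiently large in terms of $q$, $H$ and $\delta$, and for $|t'|\le\ell$:*

*(i) $\mathrm{TV}(Q_t,p_{t'})\le|t-t'|+O(\delta)$ whenever $|t|\le\ell+1$;*

*(ii) $Q_t\le\Lambda_0\,p_{t'}$ for every $t$, where $\Lambda_0$ depends only on $q$, $H$ and $\delta$.*

*Proof.* We have $v'\ge v/(H+1)$. So for every Borel set $S$, the function $x\mapsto\mathbb P(x+\mathcal N(0,v')\in S)$ has third derivative $O(1)$. The variable $(\bar Y-c)/\delta-t$ is a sum of $b$ independent centred terms bounded by $1/(b\delta)$. Replace these one at a time by Gaussians of equal variance. By Taylor's formula, the total change in probability is $O(b(b\delta)^{-3})=O(\delta)$.

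The resulting Gaussian has mean $t$ and variance $v+O(\delta)$. Since $v\ge1$, it is within $|t-t'|+O(\delta)$ of $\mathcal N(t',v)$ in total variation. Also, $\mathcal N(t',v)$ has mass $O(\delta)$ outside $[-L,L]$. By the de Moivre–Laplace local limit theorem, its rounding converges to $p_{t'}$ in total variation as $\beta\to\infty$, uniformly in $t'$. This proves (i).

Before rounding, the entry is supported on $[-L,L]$ and has density at most $(2\pi v')^{-1/2}+1/2$. By the same limit theorem, $p_{t'}$ gives each lattice point in $[-L-1,L+1]$ mass at least a positive multiple of the lattice spacing, uniformly in $t'$ and large $\beta$. This proves (ii). ∎

**Lemma 12** (Hiding). *Let $P_1,\dots,P_r$ and $P$ be probability laws with $P_i\le\Lambda P$, and put $\bar P=r^{-1}\sum_iP_i$. Choose distinct uniform positions $\sigma_1,\dots,\sigma_r$ among $N$. Independently draw $\tau_{\sigma_i}\sim P_i$, and $\tau_j\sim P$ at the other positions. Let $\phi_1,\dots,\phi_N\in[-1,1]$ be functions of $\tau$ and of independent randomness. Then the law of $\tau$ is within $\eta_N$ of $P^{\otimes N}$ in total variation, and*
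$$
\mathbb E\Big|\frac1r\sum_i\phi_{\sigma_i}-\frac1N\sum_j\phi_j\Big|\le r^{-1/2}+2\,\mathrm{TV}(\bar P,P)+\eta_N .
$$
*Here $\eta_N$ depends only on $N,r,\Lambda$, and tends to $0$ as $N\to\infty$.*

*Proof.* Let $\rho_i=dP_i/dP$ and $W_i=N^{-1}\sum_j\rho_i(\tau_j)$. In a second experiment, draw $\tau\sim P^{\otimes N}$. Then draw the $\sigma_i$ independently, with $\mathbb P(\sigma_i=j\mid\tau)=\rho_i(\tau_j)/(NW_i)$, or uniformly if $W_i=0$. The likelihood ratio of the original experiment to the second is
$$
\frac{N^r}{N(N-1)\cdots(N-r+1)}\ \mathbf 1\{\sigma_i\text{ distinct}\}\prod_iW_i .
$$
In the second experiment, $\mathbb E(W_i-1)^2\le\Lambda/N$. When all $W_i\ge1/2$, a collision has probability at most $r^2\Lambda/N$. So the ratio tends to $1$ in probability, and the total variation distance between the experiments tends to $0$, uniformly for fixed $r$ and $\Lambda$.

It remains to work in the second experiment. Given $\tau$ and the extra randomness, $r^{-1}\sum_i\phi_{\sigma_i}$ has variance at most $1/r$. Its mean differs from $N^{-1}\sum_j\phi_j$ by at most
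$$
\frac1r\sum_i|W_i-1|+\frac1N\sum_j\Big|\frac{d\bar P}{dP}(\tau_j)-1\Big| .
$$
This has expectation at most $\sqrt{\Lambda/N}+2\,\mathrm{TV}(\bar P,P)$. ∎

In Stage 4, we take $\beta$ large enough for Lemma 11. We take $N\ge2K$ so large that $\eta_{N'}\le\delta$ for all $N'\ge N-K$ and $r\le K$, with $\Lambda=\Lambda_0^{|A|M}$. These choices do not depend on the unknown instance.

We first analyse the algorithm without the guard. We let Stages 1–4 run to completion even beyond the horizon, which can only increase the regret. By (1) and (3),
$$K\ell^q/\delta\le n\delta\ \text{ eventually},\qquad L^p/\delta=o(n\delta)\ \text{ for every fixed }p.\tag{4}$$

Call block $j$ *good* if $u_j\ge-6H$ on $S_j$, and *bad* otherwise. Call it *high* if $\max\theta_j>m+1/H$, and *low* otherwise. Let $\bar\nu$ be the empirical distribution of $\theta_1,\dots,\theta_K$, with the bad ones replaced by zero. Let $\mathcal W$ be the 1-Wasserstein distance for $\|\cdot\|$.

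**Lemma 13** (Stages 1–3). *There is an event $\mathcal E'$, determined by the first three stages and of probability at least $1-C2^{-H}-o(1)$, on which all their estimates are accurate and the following hold.*

*(a) $c\le f(x_0)$ and $0\le u^*\le H+1$.*

*(b) Every good block has $\theta_j\in\Theta$, and some good block $j^*$ has $\max\theta_{j^*}\ge u^*-1/H$.*

*(c) $\sum_{j\text{ bad}}(1+\|\theta_j\|)\le e^{-H}K$ and $\max_j\|\theta_j\|\le L$.*

*(d) At most $L^6$ blocks are high, and $\mathcal W(\nu,\bar\nu)\le2\ell e^{-H}$.*

*The expected regret of Stage 1, and that of Stages 2–3 on $\mathcal E'$, are at most $(C/H+o(1))n\delta$.*

*Proof.* **First step.** By Proposition 1, each run of MOSS has expected average gap at most $H\delta/2$. Each lasts at most $CnH^{-q-2}$ rounds, so the $H$ runs cost at most $Cn\delta/H$. The estimates cost $O(L^4/\delta)$ in expectation.

Let $\delta\Delta$ be the smallest gap among the kept arms. Markov's inequality and independence give $\mathbb P(\Delta>t)\le(H/2t)^H$. Hence
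$$\mathbb P(\Delta>H)\le2^{-H},\qquad\mathbb E(\Delta-H)_+\le2^{1-H}.\tag{5}$$
Accurate estimates give $c\le f(x_0)$ and $0\le u^*\le\Delta+1$. We now condition on an accurate outcome with $\Delta\le H$, so (a) holds. It follows that $\max\theta_j\in[0,u^*]$ for all $j$, and that
$$\text{a pull of }(j,a)\text{ has expected regret at most }\delta(u^*-\theta_j(a)).\tag{6}$$

**Second step.** By optional stopping, screening one point has expected regret at most $t_0\delta u^*+3/\delta+1\le C/\delta$. By (4), the total is at most $Cn\delta/H$.

Put $u=u_j(z)$. If $u\ge-H$, the partial sums have means at least $-2/\delta$. By Hoeffding's maximal inequality, $z$ is rejected with probability at most $e^{-2/(\delta^2t_0)}\le e^{-H}$. If $u<-6H$, survival requires a deviation of at least $|u|\delta t_0/2$. This has probability at most $e^{-u^2/(2H)}$.

In a good block, $|u_j(y)|\le6H+\rho$, where $\rho=\mathrm{dist}(y,S_j)$. Where $0<\lambda_j<1$, we therefore have almost everywhere
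$$
|\nabla(\lambda_ju_j)|\le\Big(1+\frac1H-\frac\rho{H^2}\Big)+\frac{6H+\rho}{H^2}=1+\frac7H .
$$
Elsewhere the gradient is at most $1$, and $\lambda_j$ vanishes outside $I$. Thus $\theta_j\in\Theta$.

Choose $j^*$ and $y^*\in[0,\ell]^q$ with $u_{j^*}(y^*)=u^*$. A point of $\mathcal Z$ within distance $H$ of $y^*$ has $u\ge-H$. Except with probability $e^{-H}+|\mathcal Z|e^{-18H}$, it survives and $j^*$ is good. In that case $\lambda_{j^*}(y^*)=1$, and rounding $y^*$ to $A$ proves (b).

Every block with $S_j\neq\emptyset$ satisfies $\|\theta_j\|\le\max_{S_j}|u_j|+2H^2$. The sum in (c) thus has expectation at most
$$K|\mathcal Z|\sup_{t\ge6H}(1+t+2H^2)e^{-t^2/(2H)}\le Ke^{-2H}.$$
Markov's inequality gives the first part of (c), except with probability $e^{-H}$. A union bound over the points with $u<-L/2$ gives the second part, except with probability $o(1)$.

**Third step.** Condition also on (b) and (c). The average of $\|\theta_j\|$ is $O(1)$, so by (6) the pilot costs $O(KL^{-5}\cdot L^4/\delta)=o(n\delta)$.

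Consider an accurate measurement of any block. Some type has the same maximum as $\theta_j$, so the set of candidate types is nonempty. Hence
$$
|\max\hat\theta_j-\max\theta_j|\le2\alpha,\qquad\theta_j(\arg\max e_j)\ge\max\hat\theta_j-2\alpha.\tag{7}
$$
If the block is good, $\theta_j$ is itself a candidate, so also $\|\hat\theta_j-e_j\|\le\alpha$.

The pilot misses all of the $L^6$ blocks with the largest maxima with probability at most $e^{-L}$. Together with (7), this gives the first part of (d).

On the compact set $\Theta$, empirical distributions converge in $\mathcal W$, in probability, uniformly over the sampling law. This follows by partitioning $\Theta$ into finitely many small cells. Measuring moves a good type by at most $2/L$. Bad blocks form at most a fraction $e^{-H}+o(1)$ of the pilot with probability $1-o(1)$, and each returns a type within $\ell$ of zero. This gives the second part of (d). ∎

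**Lemma 14** (Stages 4–5). *Condition on any outcome in $\mathcal E'$. There is an event $\mathcal E''$ of probability at least $1-2e^{-H}-o(1)$ on which the last two stages contribute expected regret at most $(w_H+C/H+o(1))n\delta$.*

*Proof.* Draw in advance, independently, the tables of all real blocks and the data for all their tests and measurements. The algorithm pays only for the pulls that it uses. Let $F$ be the set of blocks that would be announced if closed, and let $\xi=(\hat\theta_j)_{j\in F}$.

**First step: the planted blocks.** In round $s$ of a test, some coordinate has error at least $1/H$ with probability at most $2|A|e^{-2sH}\le e^{-sH}$. Let $\mathcal E''$ be the event that:

- all measurements are accurate;
- no low block passes its test;
- $j^*$ passes its test if $\max\theta_{j^*}\ge m+3/H$.

It has the stated probability, since $Ke^{-LH}=o(1)$ for $H>q$.

Until the fourth step, condition on test and measurement data in $\mathcal E''$. Then $|F|\le L^6$, and $\|\theta_j-\hat\theta_j\|\le2L^{-7}$ for $j\in F$. Define $u^\circ$ from $(\nu,\xi)$ as in the game. Either $\max\theta_{j^*}<m+3/H$ or $j^*\in F$. In both cases,
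$$u^*\le u^\circ+4/H.\tag{8}$$

**Second step: hiding the other blocks.** Let $P$ be the law of a synthetic table, and let $\bar P$ be the average law of the real tables outside $F$. By Lemma 11(i), (c) and (d),
$$
\mathrm{TV}(\bar P,P)\le\frac{|F|}K+e^{-H}+|A|M\big(2\ell e^{-H}+O(\delta)\big)\le\mathrm{poly}\cdot e^{-H}+o(1).
$$
Condition on the positions and tables of $F$, and apply Lemma 12 to the remaining positions. Its hypothesis holds by Lemma 11(ii). We draw two consequences.

First, the remaining tables are jointly within $o(1)$ of independent synthetic tables. By Lemma 11(i), the tables of $F$ are jointly within $L^6|A|M(2L^{-7}+O(\delta))=o(1)$ of game tables with types $\xi$. So the whole input of $\pi$ is within $o(1)$, in total variation, of its input in the game $(\nu,\xi)$.

Second, let $\phi_1,\dots,\phi_N$ be statistics of the run of $\pi$, bounded by $\mathrm{poly}$. The positions of $F$ contribute $o(1)$ to both averages below, so
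$$
\mathbb E\Big|\frac1K\sum_{i\text{ real}}\phi_i-\frac1N\sum_{i=1}^N\phi_i\Big|\le\mathrm{poly}\cdot e^{-H}+o(1).\tag{9}
$$

**Third step: reads and commitment.** Let $\bar Z$ be $Z$ clipped to $[-\Gamma,\Gamma]$, where $\Gamma=H(\ell^2+v)$. For $Z\sim p_t$, we have $|\mathbb E\bar Z-t|\le\mathbb EZ^2/\Gamma\le1/H$. By Lemma 11(i), the same holds up to $o(1)$ for entries of good real blocks.

Let $T_i$ be the number of reads at position $i$, and let $\Sigma_i$ be the sum of $u^\circ-\bar Z$ over those reads. The loss with $\bar Z$ in place of $Z$ is bounded by $\mathrm{poly}$, and its mean in the game is at most $w_H+2/H$. The first consequence above gives
$$
\mathbb E\Big[\frac1{NB}\sum_{i=1}^N\Sigma_i+\Big(1-\frac T{NB}\Big)(u^\circ-U)\Big]\le w_H+\frac2H+o(1).\tag{10}
$$

Let $T'$ be the number of real reads. By (9) with $\phi_i=T_i$, we have $\mathbb ET'\le2KB$. For each real read, write
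$$u^*-\theta_j(a)=(u^\circ-\bar Z)+(u^*-u^\circ)+(\bar Z-\theta_j(a)).$$
We bound the first term using (9) with $\phi_i=\Sigma_i$, and the second using (8). In a good block, the third has conditional mean at most $1/H+o(1)$, since the entry is fresh. Over all bad blocks, the third term sums to at most $M\Gamma e^{-H}K$, by (c). By (6), the reads therefore cost at most
$$
KBb\delta\Big(\mathbb E\Big[\frac1{NB}\sum_{i=1}^N\Sigma_i\Big]+\frac CH+o(1)\Big).
$$

The number of rounds in Stage 5 is at most
$$
(n-bT')_+\le KBb\Big(1-\frac T{NB}+\frac1B\Big|\frac{T'}K-\frac TN\Big|\Big).
$$
By (6)–(8), each costs at most $\delta(u^\circ-U+5/H)$, where $0\le u^\circ-U\le\ell$. Add the two costs, and apply (9), (10) and $KBb\sim n$. The sum is at most $(w_H+C/H+o(1))n\delta$.

**Fourth step: tests.** We now drop the conditioning on the test data. The expected number of closed real blocks is at most $2KB/M+K\,\mathbb P(\mathcal E''\text{ fails})$, which is eventually at most $3KB/M$. Whether a block is closed is independent of its own test data.

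A low block passes round $s$ with probability at most $e^{-sH}$. Its test therefore uses at most $C|A|H^3/\delta^2$ pulls in expectation, and on $\mathcal E''$ it is never measured. By (6), the costs are bounded as follows.

- Good low blocks cost at most $C(KB/M)|A|H^3\ell/\delta\le CK/(H\delta)$.
- Bad low blocks cost at most $\mathrm{poly}\cdot e^{-H}K/\delta$, by (c).
- The high blocks use $O(L^6\cdot L^{16}/\delta^2)$ pulls in total, each costing $O(L\delta)$.

By (4), the total is at most $(C/H+o(1))n\delta$. ∎

**Proof of Theorem 7.** Let $\mathcal E=\mathcal E'\cap\mathcal E''$. In the unguarded run, let $\hat R$ be the sum of the gaps after Stage 1. Let $W$ be the largest absolute partial sum of $Y_t-f(X_t)$ over those rounds, up to the horizon. Doob's inequality gives $\mathbb EW\le\sqrt n=o(n\delta)$.

Suppose the guard fires on $\mathcal E$. Then $\hat R+W\ge H^2n\delta$, so the remaining rounds cost at most $n\delta u^*\le2(\hat R+W)/H$. By Lemmas 13 and 14, the guarded regret after Stage 1 on $\mathcal E$ has expectation at most
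$$(1+2/H)\big(w_H+C/H+o(1)\big)n\delta .$$

Whenever the estimates of Stage 1 are accurate, the guard bounds the later regret by $n\delta(\Delta+1+H^2)+1+W$. We have $\mathbb P(\mathcal E^c)\le C2^{-H}+o(1)$. By (5), this bound contributes at most $(CH^22^{-H}+o(1))n\delta$ on $\mathcal E^c$. Inaccurate estimates in Stage 1 contribute at most $2Hne^{-2L^2}=o(n\delta)$.

Adding the regret of Stage 1 and substituting $\delta=(1+1/H)\delta_n$ proves the theorem. ∎

## C Regret Lower Bound for ILB

**Proof of Theorem 8.** Fix $\nu$ and $k$, and let $\mathcal A$ be a bandit strategy with worst-case regret at most $\mathbf R_n^*+1$. For a large constant $C_1=C_1(q)$, choose an integer $\beta$ such that
$$\delta:=(4v\beta)^{-1/2}\sim(1-C_1/H)\delta_n,$$
and put $N=\lceil n/(\beta(B-|A|))\rceil$. Then $N,\beta\to\infty$, and
$$
N\sim\frac{n\delta^2\ell^{-q}}{1-H^{-4}},\qquad N|A|\le NB-\frac n\beta\le N|A|+B.\tag{11}
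$$

**First step: from types to reward functions.** Extend each $\theta\in\Theta$ by zero to $H^{-2}\mathbb Z^q$. Let $\lfloor y\rceil$ be the lattice point nearest to $y$. With $\zeta$ uniform on $[-1/H,1/H]^q$, define
$$\tilde\theta(y)=\mathbb E\,\theta(\lfloor y+\zeta\rceil).$$
The function $\theta(\lfloor\cdot\rceil)$ differs by at most $CH^{-2}$ from the Lipschitz function defining $\theta$. Averaging this difference over $\zeta$ gives a $(C/H)$-Lipschitz function. Hence $\tilde\theta$ is $\gamma$-Lipschitz with $\gamma=1+C/H$, and $\max\tilde\theta\ge\max\theta-C/H$. It vanishes outside $I+[-1,1]^q$.

Apply Lemma 5(ii) with $s=\gamma(\ell+5H^2)\delta$ and $\varepsilon=1/H$. It gives at least $(1-C/H)V(\ell\delta)^{-q}$ sets. By (11), this is at least $N$ when $C_1$ is large enough. For $x\in C_j$, put $y_j(x)=\chi_j(x)/(\gamma\delta)-\frac52H^2\mathbf 1$. Given types $\theta_1,\dots,\theta_N$, set
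$$f(x)=\tfrac12+\delta\,\tilde\theta_j(y_j(x))\quad\text{for }x\in C_j,\ j\le N,$$
and $f=1/2$ elsewhere. With Bernoulli rewards, this is an ILB instance.

We generate its rewards as follows. For each $(j,a)$, keep a stream of Bernoulli$(\frac12+\delta\theta_j(a))$ bits. When $x\in C_j$ is pulled, draw $a=\lfloor y_j(x)+\zeta\rceil$ and use the next bit of stream $(j,a)$. Use a fair coin if $a\notin A$ or if $x$ lies in none of $C_1,\dots,C_N$. Let $\vartheta_t$ be the value $\theta_j(a)$ used in round $t$, with $\vartheta_t=0$ for a fair coin.

Draw the types as in the game, with any list $\xi$ of length at most $k$. With probability $1-o(1)$, every type in the support of $\nu$ occurs. In that case $f^*\ge\frac12+\delta(u^\circ-C/H)$. Hence, uniformly in $\xi$,
$$
\frac1n\,\mathbb E\sum_{t=1}^n(u^\circ-\vartheta_t)\le\frac{\mathbf R_n^*}{n\delta}+\frac CH+o(1).\tag{12}
$$

**Second step: a strategy for the game.** The player runs $\mathcal A$ and fills the streams on demand, in batches of $\beta$ bits. For an open block, it reads an entry, recovers the count $S$ from (2), and arranges $S$ ones and $\beta-S$ zeros in random order.

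For a closed block, it generates further batches itself. It uses the announced type if there is one. Otherwise, it draws a type once from the posterior under $\nu$ given that block's entries. Conditionally on the planted positions, the observed history has exactly the same law as in the first step.

Each stream has at most one unfinished batch. So $T\le n/\beta+N|A|\le NB$, and the strategy respects the budget.

**Third step: its loss.** For fixed $\xi$, the loss is a function of the observed history and the planted positions. We may therefore compute its mean in the experiment of the first step, calling the first $M$ batches of each block *read*.

At most $\beta N|A|$ bits of read batches go unused. At least $n-\beta T$ rounds use no read batch. Each such round has $\vartheta_t\le U$, because it uses a closed block or a fair coin. Therefore
$$
\sum_t(u^\circ-\vartheta_t)\ge\beta\sum_{\text{reads}}(u^\circ-\theta_j(a))-2\ell\beta N|A|+(n-\beta T)(u^\circ-U).
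$$
A read entry has conditional mean $\theta_j(a)$. By (11) and $\ell|A|/B=1/H$, the right side has expectation at least $\beta NB(\mathbb E\,\mathrm{Loss}-3/H-\ell/N)$. The left side is nonnegative and $\beta NB\ge n$, so (12) gives
$$\sup_{|\xi|\le k}\mathbb E\,\mathrm{Loss}\le\frac{\mathbf R_n^*}{n\delta}+\frac CH+o(1).$$
Take the lower limit, and then the supremum over $\nu$ and $k$. ∎

## D Proof of Theorem 10

By the convergence proved in Theorem 9, we may take $\mathcal X=[0,1]^q$ and the trivial group. In this appendix, $C$ is an absolute constant.

**Lower bound.** Define $h$ by $h^{q+2}=(q+1)/(2\omega_qn)$. Let $z$ be uniform on the cube. We compare Bernoulli rewards of mean $f_z(x)=\frac12+(h-|x-z|)_+$ with the null model of constant mean $\frac12$. We have $\mathrm{kl}(\frac12,\frac12+y)=(2+o(1))y^2$ as $y\to0$, and
$$\int_{\mathbb R^q}(h-|x|)_+^2\,dx=\frac{2\omega_qh^{q+2}}{(q+1)(q+2)}=\frac1{(q+2)n}.$$
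Consider the joint law of $z$ and the history up to $X_t$. By the chain rule, the divergence from the null law to the alternative is at most $2t/((q+2)n)+o(1)$.

The event $\{|X_t-z|\ge h\}$ has null probability at least $1-\omega_qh^q=1-o(1)$. By data processing, its probability under the alternative is at least $e^{-2t/((q+2)n)}-o(1)$, uniformly in $t$. On this event the gap is $h$. Summing over $t$ and using Jensen's inequality gives
$$\mathbf R_n^*\ge nh\big(e^{-1/(q+2)}-o(1)\big).$$
Hence $\omega_q\kappa_q^{q+2}\ge(q+1)/(2e)$.

**Upper bound.** Extend $f$ to $\mathbb R^q$ by nearest-point projection onto the cube. Define $\delta$ by $n\omega_q\delta^{q+2}=20000q$. Draw a Poisson process of intensity $1/(q\omega_q\delta^q)$. Its points in the concentric cube of volume $2$ form the *mesh*. The strategy has two phases.

1. Run MOSS on the mesh for $\lceil n/2\rceil$ rounds. Let $\hat x$ be the arm played in a uniformly random round.
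2. For the remaining rounds, run MOSS on a $(\delta/q)$-covering of the ball of radius $2\delta$ about $\hat x$. Choose the covering to contain $\hat x$ and to have size depending only on $q$.

Fix a maximizer $x^*$ in the unit cube, and measure gaps and distances in units of $\delta$. Let $r$ be the distance from $x^*$ to the nearest Poisson point, so that $\mathbb P(r>t)=e^{-t^q/q}$. Except with probability $o(\delta)$, that point is in the mesh and the mesh has at most $4/(q\omega_q\delta^q)$ points. We may ignore the exception. Proposition 1 then bounds the average regret in phase 1, relative to the best mesh point, by $49\sqrt{8/20000}/q\le1/q$.

Call a point *far* if its distance to $x^*$ exceeds $2$. Let $\gamma$ be the smallest gap of a far mesh point, with $\gamma=\infty$ if there is none. Let $\gamma_0\le\min(\gamma,r)$ be the smallest gap in the mesh.

Condition on the Poisson process, and let $p$ be the probability that $\hat x$ is far. Phase 1 has expected average gap at most $\gamma_0+1/q$, and this also bounds the expected gap of $\hat x$. If $\hat x$ is not far, the second covering contains a point of gap at most $1/q$. So phase 2 has expected average gap at most $p\gamma_0+2/q+o(1)$. If $r\le\gamma-2/q$, Markov's inequality gives $p\le1/2$.

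Put $t=\min\{(\gamma-2/q)_+,\,q^{1/q}\}<2$. The expected average gap over both phases is at most $\mathbb E\Psi+2/q+o(1)$, where
$$
\Psi=\begin{cases}3r/4,&r\le t,\\ \min(\gamma,r),&r>t.\end{cases}
$$
Replace $r$ by $\min(r,2)$ in $\Psi$. This changes $\mathbb E\Psi$ by at most $\int_2^\infty e^{-s^q/q}ds\le C/q$. The truncated variable is independent of $\gamma$, because the two depend on disjoint regions of the Poisson process. There are two cases.

If $t<q^{1/q}$, then $\gamma\le t+2/q$. With $y=t^q/q<1$, we have $\mathbb P(r\le t\mid\gamma)\ge y/2$. Therefore
$$
\mathbb E[\Psi\mid\gamma]\le t\Big(1-\frac y8\Big)+\frac2q\le\big(qy\,e^{-qy/8}\big)^{1/q}+\frac2q\le3^{1/q}+\frac2q .
$$

If $t=q^{1/q}$, then
$$\mathbb E[\Psi\mid\gamma]\le\mathbb E\min(r,2)-\tfrac14\,\mathbb E[r;\,r\le q^{1/q}].$$
This is at most $2$. Since $r^q/q$ is a standard exponential variable, it tends to $1-(1-e^{-1})/4<1$ as $q\to\infty$.

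In both cases, $\mathbb E[\Psi\mid\gamma]\le1+C/q$ for every $q$. Thus $\mathbf R_n^*\le(1+C/q+o(1))n\delta$, and
$$\omega_q\kappa_q^{q+2}\le20000\,q\,(1+C/q)^{q+2}\le C_0q .$$
The last assertion of the theorem follows from Stirling's formula. ∎

## E Examples of Symmetry Groups

**Example 15** (The exponent $d+1$ is optimal). Let $\mathcal X$ be the unit ball in $\mathbb R^d$, with $d\ge2$. Let $\mathcal G$ be the cyclic group of $k$ rotations of a coordinate plane. Every instance invariant under all rotations of that plane is $\mathcal G$-invariant.

The full rotation group of the plane has $q=d-1$. Theorem 9(i) therefore gives $\mathbf R_n^*=\Omega(n^{d/(d+1)})$ for $\mathcal G$, uniformly in $k$. So the ratio in Theorem 9(ii) is
$$\Omega\Big((k^{d+1}/n)^{\frac1{(d+1)(d+2)}}\Big),$$
which diverges when $n\to\infty$ with $n=o(k^{d+1})$.

**Example 16** (Permutations). Let $\mathcal X=[0,1]^d$. Without symmetry, the coefficient of $n^{(d+1)/(d+2)}$ is $\kappa_d$, which is asymptotic to $\sqrt{d/(2\pi e)}$ as $d\to\infty$. With invariance under all coordinate permutations, it is $\kappa_d(d!)^{-1/(d+2)}\sim\sqrt{e/(2\pi d)}$. The symmetry turns a coefficient that grows with the dimension into one that tends to zero.
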